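# A SHORT PROOF OF PRECISION BOOSTING FOR THE 1-WASSERSTEIN DISTANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose the 1-Wasserstein distance $\mathcal W$ between two $n$-point distributions in $[0,1]^d$ can be approximated to additive error $\varepsilon$ in time $T(n,\varepsilon)$. Agarwal, Raghvendra, Shirzadian and Sowle showed that, for inputs of polynomial spread, the expected error can be lowered to $\min\{\varepsilon, O(d\log_{\sqrt d/\varepsilon} n)\mathcal W\}$ in time $O(T(n,\varepsilon/d)\log_{\sqrt d/\varepsilon} n)$. We give a simpler proof. We run the classical bottom-up greedy algorithm and let the additive algorithm choose the transport inside each cell. No point is moved or added, the plan is produced directly, and the analysis is one telescoping sum. The proof also replaces $T(n,\varepsilon/d)$ by $T(n,\varepsilon)$. With different parameters, the same argument gives their $O(d\log\log n)$ approximation for Euclidean bipartite matching.

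## 1 INTRODUCTION

Let $\mu$ and $\nu$ be probability distributions in $[0,1]^d$ whose supports $A$ and $B$ have at most $n$ points each. Their 1-Wasserstein distance $\mathcal W=\mathcal W(\mu,\nu)$ is the least cost of moving $\nu$ onto $\mu$, where each unit of mass pays the Euclidean distance it travels. When all masses equal $1/n$, computing it is the Euclidean Bipartite Matching (EBM) problem.

An additive error of $\varepsilon$ says little once $\mathcal W$ falls below $\varepsilon$. Agarwal et al. (2023a), cited below as ARSS, proved that any additive approximation algorithm can be given a relative guarantee as well, by running it in the cells of a randomly shifted hierarchy of grids. This paper gives a short, self-contained proof of their theorem. Numbered statements of ARSS refer to the review version of their paper.

### 1.1 Problem Definition

Let $P=A\cup B$. For $f:P\to\mathbb R$, write $f(S)=\sum_{p\in S}f(p)$ and $\|f\|_1=\sum_p|f(p)|$. Positive values of $f$ are *supplies* and negative values are *demands*. If $f(P)=0$, a *transport plan* for $f$ sends amounts $\sigma(p,q)\ge0$ from supply points $p$ to demand points $q$ so that all supplies and demands are met. It moves a mass of $\|f\|_1/2$ and has cost $w(\sigma)=\sum_{p,q}\sigma(p,q)\|p-q\|$. Let $\mathcal W(f)$ be the minimum cost.

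Put $\eta=\nu-\mu$ and $U=\|\eta\|_1/2\le1$. Mass common to $\mu$ and $\nu$ may stay in place (see Lemma 2.1), so $\mathcal W=\mathcal W(\eta)$ and our task is to find a plan for $\eta$. We assume $\eta\neq0$. The *spread* of $P$ is $C_{\max}/C_{\min}$, the ratio of the largest to the smallest distance between distinct points.

We call the given additive algorithm the *solver*. It receives an accuracy $\delta$ and an instance $f$ in the unit cube with at most $m$ supply points and $m$ demand points. In time $T(m,\delta)$ it returns a plan and its cost, which is at most $\mathcal W(f)+\delta\|f\|_1/2$. By rescaling, *its error in a cube of side $\ell$ is at most $\delta\ell$ per unit of mass moved*.

We use the real RAM with the floor function and the usual conventions on running times: $T(m,\delta)\ge md$, the ratio $T(m,\delta)/m$ is nondecreasing in $m$, and $T$ is nonincreasing in $\delta$.

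### 1.2 Related Work

**Relative Approximations:** Randomly shifted quadtrees give an $O(d\log n)$-approximation for polynomial spread (Charikar (2002); Indyk & Thaper (2003)). The associated plan is greedy: from the leaves upward, each cell transports as much as it can, in an arbitrary way (Backurs et al. (2020); Chen et al. (2022)). Our algorithm is this procedure, with the solver making that choice.

Agarwal & Varadarajan (2004) and Agarwal et al. (2017) use shallower hierarchies and exact solvers. From them we take two ideas: the excess of a cell may be left at arbitrary points, and errors can be charged to the optimal mass that a grid cuts. The analysis of Agarwal et al. (2017, Lemmas 2 and 4) is the closest to ours. It deforms a plan by two stages of exchanges and controls the added mass by induction over the recursion. Indyk (2007) and Andoni et al. (2009) split the distance into a sum of transport costs of signed weights, one per cell. We use the same linear viewpoint.

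**Additive Approximations:** Possible solvers include the Sinkhorn method (Cuturi (2013); Altschuler et al. (2017)) and the algorithm of Lahn et al. (2019). Using such a solver in each cell is the idea of ARSS. So are the ratio of about $\sqrt d/\varepsilon$ between consecutive grids and the trade between accuracy and instance size in Section 4. Later multiscale methods (Agarwal et al. (2023b); Maggioni (2026)) obtain relative guarantees using dual solutions, which our solver need not provide.

### 1.3 Our Results

**Theorem 1.1.** *Suppose $A\cup B$ has spread at most $\Delta$, where $2\le\Delta=n^{O(1)}$. Let $0<\varepsilon<\sqrt d$ and $H=\lceil\log_{\sqrt d/\varepsilon}\Delta\rceil$. In $O(T(n,\varepsilon)H)$ time, a randomized algorithm finds a transport plan whose additive error is always at most $\varepsilon$ and is at most $6dH\cdot\mathcal W(\mu,\nu)$ in expectation.*

Since $H=O(\lceil\log_{\sqrt d/\varepsilon}n\rceil)$ and $T(n,\varepsilon)\le T(n,\varepsilon/d)$, this implies Theorem 1.1 of ARSS. Their statement suppresses the constant in front of $d\log_{\sqrt d/\varepsilon}n$; it appears as $O(\cdot)$ in their Section 3 and Corollary B.5.

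**Theorem 1.2.** *Suppose the solver returns a matching whenever all masses are equal, and $T(n,\delta)=O(\delta^{-t}\,T(n,1/2))$ for $\delta\le1/2$ and a constant $t\ge1$. For any EBM instance and any $\varepsilon>0$, a randomized algorithm finds a perfect matching whose additive error is always at most $\varepsilon$ and is $O(d\log\log n)\mathcal W$ in expectation. Its expected running time is*
$$O\big(T(n,\varepsilon)+T(n,1/2)\log\log n+nd\log(nd)\big).$$

ARSS also rely on these two properties of the solver for their Theorem 1.2 (see their Section 4 and Appendix C.2). For $\varepsilon\le 1/2$, the first two terms are within their bound $O(T(n,\varepsilon/d)\log\log n)$. The last term pays for an initial quadtree estimate of $\mathcal W$, which they also compute but do not list separately.

**Overview of the Algorithm:** We pass through nested grids from fine to coarse. In each cell we hand the solver equal amounts of the remaining supply and demand, as much as possible, and keep its answer. The rest waits, at its original points, for the next grid.

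**Technical Challenge:** Comparing each leftover instance with the previous one would lose a constant factor per level. We instead compare every leftover with one fixed optimal plan. In each cell, the leftover has the same net weight as the part of that plan that crosses the grid, so the two differ by a cheap flow inside the cells. Subtracting this relation at consecutive levels bounds the cost of a round (Lemma 3.1).

This one step replaces the three-case edge budgets of ARSS, their redistribution to cells, and the separate treatment of leaves (their Lemmas B.1, B.2 and B.4). Since no mass is moved to cell centers, we also do without their low-spread reduction (Lemma 2.2) and their inductive retrieval of a plan. One extra call to the solver replaces their augmenting-path proof of the $\varepsilon$ bound (their Appendix A).

**Limitations:** We do not compress a child cell to a single point, so our subproblems can be larger than those of ARSS, although the bounds above are unaffected. We do not revisit their nearest-neighbor speedups (Theorems 1.3 and 1.4).

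## 2 PRELIMINARIES

We need two standard facts. A *flow* is any function $\sigma:P\times P\to\mathbb R_{\ge0}$. Its cost $w(\sigma)$ is defined as for plans, and its net outflow is
$$\partial\sigma(p)=\sum_q\big(\sigma(p,q)-\sigma(q,p)\big).$$
Both are linear in $\sigma$. A plan for $f$ has net outflow $f$. The reversed flow $\sigma^{\mathrm{rev}}$ has the same cost as $\sigma$ and the opposite net outflow.

**Lemma 2.1.** *Every flow $\sigma$ satisfies $\mathcal W(\partial\sigma)\le w(\sigma)$.*

*Proof.* Decompose $\sigma$ into cycles and paths, each path leading from a point with $\partial\sigma>0$ to a point with $\partial\sigma<0$. Drop the cycles and replace each path by the edge joining its ends. This gives a plan for $\partial\sigma$, and by the triangle inequality the cost has not increased. ∎

**Lemma 2.2.** *A uniformly shifted grid of side $\ell$ separates two points $p,q$ with probability at most $\sqrt d\,\|p-q\|/\ell$.*

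*Proof.* They are separated in coordinate $k$ with probability at most $|p_k-q_k|/\ell$. Sum over $k$ and apply the Cauchy–Schwarz inequality. ∎

## 3 AN $O(d\log_{\sqrt d/\varepsilon}n)$-APPROXIMATION BY GREEDY TRANSPORT

In this section we prove Theorem 1.1. The algorithm uses side lengths $\ell_0,\dots,\ell_h$ and accuracies $\delta_1,\dots,\delta_h$. Let $L\le C_{\max}$ be the side of a smallest axis-parallel cube containing $P$, and set
$$\kappa=\lfloor 2\sqrt d/\varepsilon\rfloor,\qquad h=\lceil\log_\kappa\Delta\rceil,\qquad \ell_i=L\kappa^{i-h},\qquad \delta_i=\varepsilon .$$
Then $\kappa\ge\sqrt d/\varepsilon$, so $h\le H$. Also $\ell_0\le L/\Delta\le C_{\min}$, and
$$\delta_i\ell_i\le2\sqrt d\,\ell_{i-1}\qquad(1\le i\le h).\tag{1}$$

**Hierarchical Partitioning:** Let $\mathbb G_0$ be the partition of $P$ into single points, and let $\mathbb G_h=\{P\}$. Draw $\xi$ uniformly from $[0,\ell_{h-1})^d$. For $0<i<h$, let $\mathbb G_i$ be the partition of $P$ by the grid of side $\ell_i$ shifted by $\xi$. We call the parts *cells*. Consecutive grid sides have integer ratios, so the partitions are nested and every grid is uniformly shifted. Each cell of $\mathbb G_i$ lies in a cube of side $\ell_i$.

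**Computing a Transport Plan:** For $i=1,\dots,h$, *round $i$* does the following in every cell of $\mathbb G_i$.

> Let $s$ be the smaller of the total supply and the total demand remaining in the cell. Select any $s$ units of each, transport them using the solver with accuracy $\delta_i$, and remove them.

Let $\sigma$ be the sum of all the plans computed. Let $r_i:P\to\mathbb R$ record the supplies and demands remaining after round $i$, with $r_0=\eta$. For $0\le i\le h$ and every cell $\square\in\mathbb G_i$,
$$r_i\text{ does not take both signs on }\square,\qquad\text{and}\qquad r_i(\square)=\eta(\square).\tag{2}$$
The first claim holds by the choice of $s$, and trivially for $i=0$. The second holds because no mass has yet entered or left $\square$. In particular $r_h=0$, so $\sigma$ is a transport plan for $\eta$.

**Efficiency:** Since $L/\ell_1<\Delta$, cell indices take $n^{O(1)}$ values in each coordinate, and radix sort groups the points by cell in $O(nd)$ time per round. The instances of a round have sizes $m_\square\le n$ with $\sum_\square m_\square\le2n$. Solving them takes time
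$$\sum_\square T(m_\square,\varepsilon)\le\sum_\square\frac{m_\square}{n}\,T(n,\varepsilon)\le2\,T(n,\varepsilon).$$
The total is $O(T(n,\varepsilon)h)$.

**Quality of Approximation:** Fix an optimal plan $\sigma^*$ for $\eta$. Let $\sigma_i^*$ be its restriction to the pairs that $\mathbb G_i$ separates, and let $x_i$ be the total mass of $\sigma^*_i$. Because the partitions are nested,
$$\sigma^*=\sigma_0^*\ge\sigma_1^*\ge\dots\ge\sigma_h^*=0 .$$

**Lemma 3.1.** *For every shift $\xi$, we have $w(\sigma)\le\mathcal W+6\sqrt d\sum_{i=0}^{h-1}\ell_ix_i$.*

*Proof.* Let $\square\in\mathbb G_i$. Only separated pairs carry mass into or out of $\square$, so $\partial\sigma^*_i(\square)=\eta(\square)=r_i(\square)$. Together with the first part of (2), this gives
$$\|r_i\|_1=\sum_{\square\in\mathbb G_i}|r_i(\square)|\le\|\partial\sigma_i^*\|_1\le2x_i.\tag{3}$$
Thus $r_i-\partial\sigma_i^*$ sums to zero on each cell of $\mathbb G_i$, and its total supply is $\frac12\|r_i-\partial\sigma_i^*\|_1\le2x_i$. Transport it arbitrarily inside these cells. This yields a flow $\tau_i$ with
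$$r_i=\partial(\sigma_i^*+\tau_i),\qquad w(\tau_i)\le2\sqrt d\,\ell_ix_i .$$

The instances solved in round $i$ are the restrictions of $r_{i-1}-r_i$ to the cells of $\mathbb G_i$, and
$$r_{i-1}-r_i=\partial\Big[(\sigma^*_{i-1}-\sigma^*_i)+\tau_{i-1}+\tau_i^{\mathrm{rev}}\Big].$$
Each of the three flows in the bracket stays inside the cells of $\mathbb G_i$. By Lemma 2.1, applied in each cell, their total cost bounds the sum of the optimal costs of these instances.

Round $i$ moves a mass of at most $\|r_{i-1}\|_1/2\le x_{i-1}$. By (1), the solver therefore adds an error of at most $\delta_i\ell_ix_{i-1}\le2\sqrt d\,\ell_{i-1}x_{i-1}$. So the round costs at most
$$w(\sigma^*_{i-1})-w(\sigma^*_i)+w(\tau_{i-1})+w(\tau_i)+2\sqrt d\,\ell_{i-1}x_{i-1}.$$
Sum over $i=1,\dots,h$. The differences telescope to $\mathcal W$, each $w(\tau_i)$ appears at most twice, and $x_h=0$. ∎

We have $x_0=U$. For $0<i<h$, summing Lemma 2.2 over the pairs of $\sigma^*$, weighted by their mass, gives
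$$\mathbb E[x_i]\le\sqrt d\,\mathcal W/\ell_i.\tag{4}$$
Hence
$$\mathbb E[w(\sigma)]-\mathcal W\le6\sqrt d\,\ell_0U+6d(h-1)\mathcal W.\tag{5}$$

*Proof of Theorem 1.1.* Every unit of supply travels at least $C_{\min}\ge\ell_0$, so $\ell_0U\le\mathcal W$. By (5), the expected error of $\sigma$ is at most $6dH\cdot\mathcal W$. Finally, run the solver once on $\eta$ with accuracy $\varepsilon$, and return the cheaper of its plan and $\sigma$. ∎

## 4 AN $O(d\log\log n)$-APPROXIMATION FOR THE EBM PROBLEM

We now prove Theorem 1.2. Assume $n\ge4$, and treat repeated sample points as distinct elements of $P$. We run the algorithm of Section 3, always selecting whole points, so that its output is a perfect matching.

Only the parameters change. The proofs of (3)–(5) used just three of their properties: condition (1), integer ratios between consecutive grid sides, and the fact that $P$ fits in a cube of side $\ell_h$.

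**An Initial Matching:** We start from a very rough solution. The following folklore fact is proved in Appendix A.

**Lemma 4.1.** *A perfect matching of cost at most $4dn^2\,\mathcal W$ can be found in $O(nd+n\log n)$ expected time.*

**Hierarchical Partitioning:** Suppose we hold a random perfect matching of cost $\theta$ and know a fixed $K\ge1$ with $\mathbb E[\theta]\le K\mathcal W$. Note that $\theta\ge\mathcal W>0$ always. A *pass* runs the algorithm with a fresh shift and the following parameters.

Put $\ell_0=\theta/K$ and write $u_i=\max\{1,\ell_i/(\sqrt d\,\theta)\}$. As long as $u_i<n^3$, choose $\delta_{i+1}\le\sqrt d$ as a function of $u_i$, specified below, and set
$$\ell_{i+1}=\lfloor2\sqrt d/\delta_{i+1}\rfloor\,\ell_i\ \ge\ (\sqrt d/\delta_{i+1})\,\ell_i .$$
At the first $i$ with $u_i\ge n^3$, set $h=i+1$, $\ell_h=1$ and $\delta_h=0$. That is, the last round matches any remaining points exactly, by the Hungarian method.

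Condition (1) holds, and neither $h$ nor the $u_i$ depend on $\theta$. Since $\mathbb E[\ell_0]\le\mathcal W$, inequality (5) shows that a pass returns a matching $\sigma$ with
$$\mathbb E[w(\sigma)]\le(1+6dh)\mathcal W.\tag{6}$$
Let $N_i\le n$ be the number of points of $A$ still unmatched after round $i$. By (3), $N_i\le nx_i$. With (4) and $\mathcal W\le\theta$, this gives
$$\mathbb E[N_i]\le n/u_i\qquad(0\le i<h).\tag{7}$$
The exact round therefore has work to do with probability at most $n^{-2}$. It then takes $O(n^3+n^2d)$ time, so its expected time is $O(n+d)$. In the other rounds, hashing groups the points by cell in $O(nd)$ expected time.

**First Pass:** Start from Lemma 4.1 with $K=4dn^2$, and use $\delta_{i+1}=\sqrt d$. Any matching inside a cell achieves this accuracy, so the solver is not needed; this is the classical quadtree algorithm. The sides double at each level, so $h=O(\log(nd))$ and the expected time is $O(nd\log(nd))$. By (6), the output can start a second pass with $K=O(d\log(nd))=O(d^2\log n)$.

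**Second Pass:** Use $\delta_{i+1}=\frac12u_i^{-1/t}$, so that $\ell_{i+1}\ge2\sqrt d\,u_i^{1/t}\ell_i$. We reach $u_i\ge2$ within $\lceil\log_{2\sqrt d}(2\sqrt dK)\rceil=O(\log\log n)$ levels. From then on $u_{i+1}\ge u_i^{1+1/t}$, so another $O(\log\log n)$ levels reach $n^3$. Thus $h=O(\log\log n)$, and by (6) the expected error is $O(d\log\log n)\mathcal W$.

In round $i+1<h$, the solver takes total time at most
$$\frac{N_i}{n}\,T(n,\delta_{i+1})=O\Big(\frac{N_iu_i}{n}\,T(n,1/2)\Big),$$
which by (7) is $O(T(n,1/2))$ in expectation. As before, we also run the solver on the whole input with accuracy $\varepsilon$ and return the cheaper matching. This proves Theorem 1.2. ∎

## A DEFERRED PROOF FROM SECTION 4

*Proof of Lemma 4.1.* Draw $v$ uniformly from $[0,1]^d$, sort $A$ and $B$ by $\langle v,\cdot\rangle$, and match them in order. Let $M$ be this matching, $\theta$ its cost, and
$$\lambda=\frac1n\sum_{(a,b)\in M}|\langle v,a-b\rangle|$$
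its projected cost. Matching in order is optimal on a line and $\|v\|\le\sqrt d$, so $\lambda\le\sqrt d\,\mathcal W$. Repeat until $\theta\le4\sqrt d\,n^2\lambda$. At that point $\theta\le4dn^2\,\mathcal W$.

Each trial takes $O(nd+n\log n)$ time, so it suffices to show that a trial succeeds with probability at least $1/2$. A vector $z\ne0$ has a coordinate with $|z_k|\ge\|z\|/\sqrt d$. Conditioning on all coordinates of $v$ except $v_k$ gives
$$\Pr\big[|\langle v,z\rangle|<s\|z\|\big]\le2s\sqrt d\qquad\text{for every }s>0 .$$
Take $s=1/(4\sqrt d\,n^2)$ and apply a union bound to the at most $n^2$ nonzero vectors $a-b$. With probability at least $1/2$, every pair satisfies $\|a-b\|\le4\sqrt d\,n^2\,|\langle v,a-b\rangle|$, and then the trial succeeds. ∎
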